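# Sharp Network Dependence of the Distributed Frank-Wolfe Algorithm for Aggregative Optimization with Nonincreasing Step Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how fast the distributed Frank-Wolfe algorithm with gradient tracking of Wang and Yi can converge on smooth convex aggregative problems with normalized constants. The network has $N$ agents, with $N$ larger than an absolute constant. It is strongly connected over every $B$ consecutive rounds, and its weight matrices are doubly stochastic, with positive diagonals and nonzero entries at least $\eta$. We prove that, with the best nonincreasing step sizes, the worst-case error per agent after $K$ rounds is $\Theta(\min\{1,BN^3/(\eta^2K)\})$. The lower bound is attained by a convex quadratic problem with three variables per agent that does not depend on the step sizes. For even $N$, $B\ge2$ and $\eta=1/2$, it also holds under undirected pairwise averaging. If the step sizes need not be monotone, the coefficient $BN^3/\eta^2$ drops to $O((BN^2/\eta)\log(N/\eta))$. Under worst-case tie-breaking, this is optimal for the algorithm up to the logarithm.

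**Keywords:** Aggregative optimization, Frank-Wolfe method, Gradient tracking, Time-varying graph, Lower bound

## 1. Introduction

In aggregative optimization, every agent of a network chooses its own variable, and its cost also depends on an average of all the choices. Li, Xie and Hong [2] solved the unconstrained problem with two dynamic trackers. The first estimates the aggregate. The second estimates the average gradient with respect to the aggregate, and it is fed by the first. A projected version appears in [3], and [4] reviews applications in robotics. Wang and Yi [1] combined the two trackers with a Frank-Wolfe (FW) step. They proved that the objective values of the resulting algorithm, D-FWAGT, converge over time-varying graphs when the step sizes are nonincreasing, nonsummable and square-summable. They gave no rate.

The dependence on the number of rounds $K$ is easy to predict. Centralized FW has the tight rate $1/K$ [5], and decentralized FW for consensus optimization retains it [6]. The main question is the coefficient. Plain averaging on the networks of [1] has worst-case time scale $\tau=BN^2/\eta$ [7]. The analysis in [1] pays for this time once per tracker, so following its constants gives a coefficient of order at least $\tau^2$.

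Sharper results are known for gradient tracking in unconstrained consensus optimization with a fixed weight matrix. For example, [8] improved the dependence on the spectral gap for symmetric weights, and [9] found exact linear rates on undirected graphs. Closest to our work, [10] bounded the gain of the disagreement recursion for a diagonalizable matrix through the ratios $|1-\lambda|/(1-|\lambda|)$ of its eigenvalues. It also proved lower bounds on noise amplification for symmetric matrices and constant step sizes. The same ratio drives our example.

However, these spectral results do not decide the rate of D-FWAGT. A time-varying network has no common eigenvectors. Moreover, a lower bound must show that the nonlinear FW step sustains the amplification for every schedule, and that the objective value suffers from it. Our contributions are the following, for $N$ larger than an absolute constant.

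- Firstly, we prove that every nonincreasing step-size sequence has worst-case error $\Omega(\min\{1,BN^3/(\eta^2K)\})$. The coefficient exceeds the averaging time by the factor $N/\eta$.
- Secondly, we prove a matching upper bound on all admissible time-varying networks. Its coefficient is smaller than $\tau^2$ by the factor $BN$.
- Finally, we show that the extra factor $N/\eta$ is due to monotonicity. Inserting zero step sizes reduces it to $\log(N/\eta)$. Under worst-case tie-breaking, no schedule has a coefficient of smaller order than $\tau$.

These lower bounds concern D-FWAGT, not all distributed algorithms. The worst case is taken separately for each $K$.

Section 2 states the problem and the assumptions. Section 3 recalls the algorithm and gives the main results, which are proved in Section 4. Section 5 concludes.

**Notations:** $\|\cdot\|$ is the Euclidean norm. We identify $\mathbb R^2$ with $\mathbb C$, write $\mathrm i$ for the imaginary unit, and set $\operatorname{sgn}z=z/|z|$, with $\operatorname{sgn}0=0$. The letters $c,C$ and the symbol $O(\cdot)$ involve positive absolute constants, which may change from line to line. For $\boldsymbol z=\operatorname{col}(z_1,\dots,z_N)$ with $z_i\in\mathbb R^d$, we write $W\boldsymbol z$ for $(W\otimes I_d)\boldsymbol z$.

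## 2. Problem Formulation

### 2.1 Problem Statement

The agents solve
$$\min_{\boldsymbol x\in X=\prod_iX_i} f(\boldsymbol x)=\sum_{i=1}^N g_i(x_i,\delta(\boldsymbol x)),\qquad \delta(\boldsymbol x)=\frac1N\sum_{i=1}^N\phi_i(x_i),\tag{1}$$
where $X_i\subset\mathbb R^{n_i}$, and $\phi_i:\mathbb R^{n_i}\to\mathbb R^d$ and $g_i$ are differentiable. We denote the optimal value by $f^\star$ and the two partial gradients of $g_i$ by $\nabla_1g_i$ and $\nabla_2g_i$.

**Assumption 1.** Each $X_i$ is convex and compact, with diameter at most 1. On $X$, the function $f$ is convex and $\nabla f$ is 1-Lipschitz.

**Assumption 2.** For all $i$, all $x,x'\in X_i$ and all $z,z'\in\mathbb R^d$:

(a) $\|\nabla_1g_i(x,z)-\nabla_1g_i(x,z')\|\le\|z-z'\|$;

(b) $\|\nabla_2g_i(x,z)-\nabla_2g_i(x',z')\|\le\|x-x'\|+\|z-z'\|$;

(c) $\|\nabla\phi_i(x)\|\le1$;

(d) the initial point satisfies $\|\phi_i(x_{i,0})\|\le1$, $\|\nabla_2g_i(x_{i,0},\phi_i(x_{i,0}))\|\le1$ and $f(\boldsymbol x_0)-f^\star\le N$.

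These are the assumptions of [1] in fixed units. Every instance of [1] satisfies them after the decisions, the aggregate and the costs are rescaled, and the algorithm commutes with such rescalings.

In particular, we may replace $X_i,\phi_i,g_i$ by $X_i/R$, $\phi_i(R\,\cdot)/R$ and $g_i(R\,\cdot,R\,\cdot)/R^2$. We call this *shrinking by $R$*. It preserves the Lipschitz constants, divides all iterates by $R$, and divides the error by $R^2$.

### 2.2 Graph theory

Let $N\ge2$, $0<\eta\le1/2$ and $B\in\{1,2,\dots\}$. In round $k$ the agents use a weight matrix $W_k$, whose positive entries define a directed graph.

**Assumption 3.** Each $W_k$ is doubly stochastic, has a positive diagonal, and has all nonzero entries at least $\eta$. The union of any $B$ consecutive graphs is strongly connected.

The positive diagonal is implicit in [1]. Without it, a cyclic permutation would be admissible and the mixing estimate [1, Lemma 1] would fail. Throughout, we write
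$$\tau=\frac{BN^2}{\eta},\qquad \nu=\frac N\eta,\qquad \Lambda=\nu\tau=\frac{BN^3}{\eta^2}.$$

## 3. The Algorithm and Main Results

**Algorithm 1** (D-FWAGT [1]). Set $v_{i,0}=\phi_i(x_{i,0})$ and $y_{i,0}=\nabla_2g_i(x_{i,0},v_{i,0})$. In round $k\ge0$, with step size $\gamma_k\in[0,1]$, compute
$$\begin{aligned}
&\hat{\boldsymbol v}_{k+1}=W_k\boldsymbol v_k,\qquad \hat{\boldsymbol y}_{k+1}=W_k\boldsymbol y_k,\\
&d_{i,k}=\nabla_1g_i(x_{i,k},\hat v_{i,k+1})+\nabla\phi_i(x_{i,k})\hat y_{i,k+1},\\
&s_{i,k}\in\operatorname*{argmin}_{s\in X_i}\langle d_{i,k},s\rangle,\qquad x_{i,k+1}=(1-\gamma_k)x_{i,k}+\gamma_ks_{i,k},\\
&v_{i,k+1}=\hat v_{i,k+1}+\phi_i(x_{i,k+1})-\phi_i(x_{i,k}),\\
&y_{i,k+1}=\hat y_{i,k+1}+\nabla_2g_i(x_{i,k+1},v_{i,k+1})-\nabla_2g_i(x_{i,k},v_{i,k}).
\end{aligned}$$

Let $h_k=(f(\boldsymbol x_k)-f^\star)/N$. For given $N,B,\eta$ and a sequence $\gamma=(\gamma_k)$, define $E_K(\gamma)$ as the supremum of $h_K$. The supremum is over all instances and networks satisfying Assumptions 1–3, in any dimension, and over all choices of the minimizers $s_{i,k}$.

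In both theorems, $K\ge1$ and $N\ge N_0$, where $N_0$ is an absolute constant.

**Theorem 1.**

(a) *Every nonincreasing sequence $\gamma$ in $[0,1]$ satisfies*
$$E_K(\gamma)\ge c\min\{1,\Lambda/K\}.$$
*For each $(N,B,\eta,K)$, a single instance and network give this bound for all such $\gamma$ and all choices of minimizers. The instance has convex quadratic $g_i$, affine $\phi_i$, $n_i=3$ and $d=2$. If $N$ is even, $B\ge2$ and $\eta=1/2$, the network can be chosen so that each $W_k$ either averages disjoint pairs of agents or is the identity.*

(b) *The sequence $\gamma_k=2/(k+\Lambda)$ satisfies $E_K(\gamma)\le C\min\{1,\Lambda/K\}$. The sequence $\gamma_k=2/(k+2)$ satisfies $E_K(\gamma)\le C\Lambda/K$ whenever $K\ge\tau\log\tau$.*

**Theorem 2.**

(a) *Every sequence $\gamma$ in $[0,1]$ satisfies $E_K(\gamma)\ge c\min\{1,\tau/K\}$.*

(b) *Let $M=2B\lceil (N^2/\eta)\log(4\nu)\rceil+1$. Set $\gamma_k=2/(j+2)$ if $k=(j+1)M-1$ for an integer $j\ge0$, and $\gamma_k=0$ otherwise. Then*
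$$E_K(\gamma)\le C\min\{1,\tau\log(\nu)/K\}.$$

The schedule in Theorem 2(b) meets every step-size condition of [1] except monotonicity. It uses the familiar device of several consensus rounds per update, as in [13]. Theorem 1(a) shows that no decreasing schedule can imitate it.

For example, take $B=2$ and $\eta=1/2$. To guarantee a small error $\epsilon$, the best nonincreasing schedule needs $\Theta(N^3/\epsilon)$ rounds, whereas $O(N^2\log N/\epsilon)$ rounds suffice with pauses.

## 4. Proof of Main Results

### 4.1 Upper bounds

We measure disagreement by the mean pairwise distance. Define
$$\|\boldsymbol z\|_{\rm a}=\frac1N\sum_i\|z_i\|,\qquad D(\boldsymbol z)=\frac1{N^2}\sum_{i<j}\|z_i-z_j\|.$$
Then $D$ is a seminorm, and
$$D(\boldsymbol z)\le\|\boldsymbol z\|_{\rm a},\qquad \Big\|\boldsymbol z-\mathbf 1\otimes\frac1N\sum_iz_i\Big\|_{\rm a}\le2D(\boldsymbol z).$$
For scalar values, $D$ is a weighted sum of the sorted entries. Potentials of this kind, with exponential weights, are used in [11, 12]. The argument below that waits for the first edge across a cut is from [7].

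**Lemma 1.** *Let Assumption 3 hold and put $\beta=1-2\eta/N^2$. For all $\boldsymbol z$ and $k$,*
$$\|W_k\boldsymbol z-\boldsymbol z\|_{\rm a}\le\nu\big(D(\boldsymbol z)-D(W_k\boldsymbol z)\big),\qquad D(W_{k+B-1}\cdots W_k\boldsymbol z)\le\beta D(\boldsymbol z).\tag{2}$$

**Proof.** The norm $\|a\|$ is a fixed multiple of the mean of $|\langle a,e\rangle|$ over unit vectors $e$. Hence it suffices to treat $d=1$.

Let $S$ be a set of agents and $p=W_k\mathbf 1_S$. Then $p_i\in[0,1]$ and $\sum_ip_i=|S|$. Since $p_i(1-p_j)+p_j(1-p_i)\ge|p_i-p_j|$,
$$N^2D(\mathbf 1_S)=|S|(N-|S|)=\sum_{i,j}p_i(1-p_j)\ge\sum_ip_i(1-p_i)+N^2D(p).$$
The number $a_i=|p_i-\mathbf 1_S(i)|$ is the weight that agent $i$ gives to the other side of the cut. It is either zero or in $[\eta,1-\eta]$, and $p_i(1-p_i)=a_i(1-a_i)$. Therefore
$$\Delta_k(S):=D(\mathbf 1_S)-D(W_k\mathbf 1_S)\ge\nu^{-1}\|W_k\mathbf 1_S-\mathbf 1_S\|_{\rm a}.$$
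Also, $\Delta_k(S)\ge\eta/(2N^2)$ if some edge of round $k$ crosses the cut.

For general $\boldsymbol z$, let $S_u=\{i:z_i>u\}$. Integrating over $u\in[\min_i z_i,\max_i z_i)$, we have $\boldsymbol z=(\min_i z_i)\mathbf 1+\int\mathbf 1_{S_u}du$ and $D(\boldsymbol z)=\int D(\mathbf 1_{S_u})du$. The triangle inequality gives
$$D(\boldsymbol z)-D(W_k\boldsymbol z)\ge\int\Delta_k(S_u)\,du,$$
and the first claim follows.

Now apply this inequality in $B$ consecutive rounds. For a fixed level $u$, the set of agents above $u$ remains $S_u$ until an edge crosses that cut, which happens in one of these rounds. The total decrease of $D$ is thus at least $\eta(\max_i z_i-\min_i z_i)/(2N^2)$. Since $D(\boldsymbol z)\le(\max_i z_i-\min_i z_i)/4$, the second claim follows. ∎

The first inequality in (2) bounds the total movement of the first tracker, which is the input of the second. This lets us control both with one quantity.

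**Proposition 1.** *Let Assumptions 1–3 hold, and set $Q_k=D(\boldsymbol y_k)+\nu D(\boldsymbol v_k)$. Then $Q_0\le2\nu$, and for all integers $k\ge0$ and $P\ge1$,*
$$Q_{k+1}\le Q_k+2\nu\gamma_k,\qquad Q_{k+2PB}\le2\beta^PQ_k+3\nu\sum_{l=k}^{k+2PB-1}\gamma_l,\tag{3}$$
$$h_{k+1}\le(1-\gamma_k)h_k+2\gamma_kQ_k+\gamma_k^2/2.\tag{4}$$

**Proof.** Assumption 2(d) gives the bound on $Q_0$. Put $a_k=\|W_k\boldsymbol v_k-\boldsymbol v_k\|_{\rm a}$ and $e_k=\|\boldsymbol y_{k+1}-W_k\boldsymbol y_k\|_{\rm a}$. We have $\|\boldsymbol v_{k+1}-W_k\boldsymbol v_k\|_{\rm a}\le\gamma_k$, and so $e_k\le a_k+2\gamma_k$. By Lemma 1, $\nu D(\boldsymbol v_{k+1})\le\nu D(\boldsymbol v_k)-a_k+\nu\gamma_k$. As $\nu\ge2$,
$$e_k+\nu D(\boldsymbol v_{k+1})\le\nu D(\boldsymbol v_k)+2\nu\gamma_k.\tag{5}$$
Together with $D(\boldsymbol y_{k+1})\le D(\boldsymbol y_k)+e_k$, this proves the first part of (3).

Let $k'=k+PB$. Let $\Sigma_1$ and $\Sigma_2$ be the sums of the step sizes over $[k,k')$ and $[k',k'+PB)$. Unrolling the recursion for $\boldsymbol y$ over the second interval, and using (2) and (5), gives
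$$Q_{k+2PB}\le\beta^PD(\boldsymbol y_{k'})+\nu D(\boldsymbol v_{k'})+2\nu\Sigma_2.$$
Here $D(\boldsymbol y_{k'})\le Q_k+2\nu\Sigma_1$ and $\nu D(\boldsymbol v_{k'})\le\beta^PQ_k+\nu\Sigma_1$. This proves the second part of (3).

By double stochasticity, the mean of $\boldsymbol v_k$ is $\delta(\boldsymbol x_k)$, and the mean of $\boldsymbol y_k$ is $\frac1N\sum_i\nabla_2g_i(x_{i,k},v_{i,k})$. Assumption 2 then yields
$$\frac1N\sum_i\|d_{i,k}-\nabla_{x_i}f(\boldsymbol x_k)\|\le2D(\hat{\boldsymbol v}_{k+1})+2D(\hat{\boldsymbol y}_{k+1})+2D(\boldsymbol v_k)\le2Q_k.$$
For an optimal $\boldsymbol x^\star$ we have $\langle d_{i,k},s_{i,k}-x_i^\star\rangle\le0$. Hence, by convexity, $\langle\nabla f(\boldsymbol x_k),\boldsymbol s_k-\boldsymbol x_k\rangle\le N(2Q_k-h_k)$. Smoothness and $\|\boldsymbol s_k-\boldsymbol x_k\|^2\le N$ now give (4). ∎

**Proof of Theorem 1(b).** Let $\gamma_k=2/(k+a)$ with $a\ge2$. Take $P=\lceil2N^2/\eta\rceil$ and $M'=2PB\le6\tau$, so that $2\beta^P\le1/4$. Put $S_0=1+\sum_{k<M'}\gamma_k$.

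By (3), $Q_k\le2\nu S_0$ for $k\le M'$. For $j\ge1$ we have $Q_{(j+1)M'}\le Q_{jM'}/4+3\nu M'\gamma_{jM'}$ and $\gamma_{jM'}\le2\gamma_{(j+1)M'}$. Induction gives $Q_{jM'}\le8\nu S_04^{-j}+12\nu M'\gamma_{jM'}$. Therefore, for all $k$,
$$Q_k\le8\nu S_04^{-\lfloor k/M'\rfloor}+C\Lambda\gamma_k.$$
Multiplying (4) by $(k+a)(k+a-1)$ and summing, we obtain
$$(K+a-1)(K+a-2)h_K\le a^2+2K+4\sum_{k<K}(k+a)Q_k\le a^2+C\Lambda\big(K+S_0(\tau+a)\big).$$
If $a=\Lambda$, then $S_0\le C$. If $a=2$, then $S_0\le C\log\tau$. Both claims follow. ∎

**Proof of Theorem 2(b).** Here $M=2PB+1$ with $2\beta^P\le1/(8\nu)$. Let $k_j=(j+1)M-1$. By (3), $Q_{k_0}\le1=\gamma_{k_0}$ and
$$Q_{k_{j+1}}\le(Q_{k_j}+2\nu\gamma_{k_j})/(8\nu).$$
Since $\gamma_{k_{j+1}}\ge\frac23\gamma_{k_j}$, induction gives $Q_{k_j}\le\gamma_{k_j}$. At these rounds, (4) becomes $h_{k+1}\le(1-\gamma_k)h_k+\frac52\gamma_k^2$. By the usual FW induction, the error after $J$ nonzero steps is at most $10/(J+2)$. Take $J=\lfloor K/M\rfloor$. ∎

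### 4.2 The lower bound for nonincreasing step sizes

The idea is to make a wave of disagreement travel around a ring. In each communication it turns by an angle of order $1/N$, but loses only a fraction of order $\eta/N^2$ of its size. The second tracker accumulates the movement of the first, and the FW steps keep the wave alive. In the proof, $N_0$ is enlarged finitely many times.

**The networks.** There are $n$ *active* agents $j\in\mathbb Z_n$. Put $\theta=2\pi/n$, $\omega=e^{\mathrm i\theta}$ and $\lambda=\eta+(1-\eta)\omega$. Communication takes place in the rounds $k=tb$, $t=0,1,\dots$, and $W_k=I$ in all other rounds.

- *Network I.* Let $n=N$, $b=B$ and $(W_{tb}\boldsymbol z)_j=\eta z_j+(1-\eta)z_{j+1}$. Set $\chi=\lambda$.
- *Network II.* Let $N=2n$, $\eta=1/2$ and $b=\lfloor B/2\rfloor\ge1$. There are also $n$ *relays*, indexed by $\mathbb Z_n$, with $X_i=\{0\}$, $\phi_i=0$ and $g_i=0$. In round $tb$, active agent $j$ and relay $j+t$ average their values. Set $\chi=1/2$.

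In Network II, two consecutive matchings form a cycle through all agents. Thus both networks satisfy Assumption 3.

Let $\alpha=|\lambda-1|$, $\rho=|\lambda|$ and $\mu=1-\rho^2$. Direct calculation gives
$$\frac\theta4\le\alpha\le\theta,\qquad\arg(\lambda-1)=\frac{\pi+\theta}2,\qquad0\le\arg\lambda\le\theta,\qquad\mu=\frac{\eta\alpha^2}{1-\eta}\le2\eta\alpha^2\le\alpha^2.\tag{6}$$

**The instance.** Let $G$ be a large absolute constant, fixed below, and let $0<\varepsilon\le1$. Put
$$\zeta=e^{3\pi\mathrm i/4},\qquad V_0=5\bar\zeta,\qquad Y_0=G/\chi+V_0/\lambda.$$
Active agent $j$ chooses $x_j=(\xi,\sigma)\in\mathbb C\times\mathbb R$, starts from $(0,1)$, and has
$$X_j=\{|\xi|\le\sigma\le1\},\qquad\phi_j(x_j)=\xi+V_0\omega^j,\qquad g_j(x_j,z)=\tfrac12|z+(Y_0-V_0)\omega^j|^2+\varepsilon\sigma.$$
Thus $v_{j,0}=V_0\omega^j$ and $y_{j,0}=Y_0\omega^j$. Since $\sum_j\omega^j=0$,
$$f(\boldsymbol x)-f^\star=\frac n2|\delta(\boldsymbol x)|^2+\varepsilon\sum_j\sigma_j.\tag{7}$$
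After shrinking by $R=2G+10$, the instance satisfies Assumptions 1 and 2. We analyze it before shrinking.

The search direction of agent $j$ is $(\hat y_{j,k+1},\varepsilon)$. If $|\hat y_{j,k+1}|>\varepsilon$, the unique linear minimizer is
$$s_{j,k}=(-\operatorname{sgn}\hat y_{j,k+1},\,1).\tag{8}$$
Define the *reference trajectory* by using (8) in every round, whatever the size of $\hat y_{j,k+1}$. It does not depend on $\varepsilon$. We study it for an arbitrary nonincreasing $\gamma$.

**Reduction to two complex sequences.** By rotational symmetry, the variables $\xi,v,y$ of active agent $j$ are $\omega^j$ times those of agent 0. Call the rounds $tb\le k<(t+1)b$ *block $t$*. For agent 0, let $\xi_t$ and $V_t$ be the values of $\xi$ and $v$ at time $tb$, and set
$$p_t=\hat v_{0,tb+1},\qquad q_t=\hat y_{0,tb+1},\qquad u_t=\xi_{t+1}-\xi_t.$$
In both networks, $p_0=\chi V_0$, $q_0=\chi Y_0$ and
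$$V_{t+1}=p_t+u_t,\qquad p_{t+1}=\lambda p_t+\chi u_t,\qquad q_{t+1}=\lambda q_t+\chi(V_{t+1}-V_t).\tag{9}$$
Indeed, agent 0 ends block $t$ with the tracker values $p_t+u_t$ and $q_t+V_{t+1}-V_t$. Network I multiplies these by $\lambda$. Network II averages them with the values $\omega p_t$ and $\omega q_t$ of the relay that last met agent 1.

Let $\Gamma_t=1-\prod_{k\in\text{block }t}(1-\gamma_k)$, which is nonincreasing in $t$. Then $u_t=\Gamma_t(s_t-\xi_t)$, where $s_t$ is a convex combination of the numbers $-\operatorname{sgn}\hat y_{0,k+1}$ over block $t$. Define $m_{-1}=1$ and
$$m_t=\frac{\Gamma_t}{\Gamma_t+\alpha},\qquad\psi_t=\frac{\Gamma_t}{\lambda-1+\Gamma_t},\qquad\kappa_t=(\lambda-1)\psi_t,$$
$$w_t=\frac{p_t}\chi-\psi_t\xi_t,\qquad r_t=q_t-\frac\chi\lambda V_t.$$
The sequence $m_t$ is nonincreasing, $w_0=5\bar\zeta$ and $r_0=G$. The correction $\psi_t\xi_t$ removes the term $-\Gamma_t\xi_t$ from the dynamics, which lets us treat large and small steps together.

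**Lemma 2.** *Let $H=\chi^2(\lambda-1)/\lambda$. With constants independent of $G$,*
$$|w_{t+1}-\lambda w_t-\kappa_ts_t|\le4(m_t-m_{t+1}),\tag{10}$$
$$|r_{t+1}-\lambda r_t-Hw_t|\le C\alpha m_t,\tag{11}$$
$$|\hat y_{0,k+1}-r_t|\le C(|w_t|+m_{t-1})\quad\text{for every }k\text{ in block }t.\tag{12}$$
*Moreover, $\alpha m_t\le|\kappa_t|\le2\alpha m_t$, and $0\le\arg\kappa_t\le(\pi+\theta)/2$ when $\kappa_t\ne0$.*

**Proof.** By (6), $(\Gamma+\alpha)/2\le|\lambda-1+\Gamma|\le\Gamma+\alpha$ for all $\Gamma\ge0$. Hence $m_t\le|\psi_t|\le2m_t$, and
$$|\psi_t-\psi_{t+1}|\le\frac{4\alpha(\Gamma_t-\Gamma_{t+1})}{(\Gamma_t+\alpha)(\Gamma_{t+1}+\alpha)}=4(m_t-m_{t+1}).$$
The claims on $\kappa_t$ follow, because $0\le\arg(\lambda-1+\Gamma_t)\le\arg(\lambda-1)$.

Using (9), $\psi_t(\lambda-1+\Gamma_t)=\Gamma_t$ and $\Gamma_t(1-\psi_t)=\kappa_t$, we obtain the identities
$$w_{t+1}=\lambda w_t+\kappa_ts_t+(\psi_t-\psi_{t+1})\xi_{t+1},\qquad r_{t+1}=\lambda r_t+\frac{\chi(\lambda-1)}\lambda V_{t+1}.$$
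The first gives (10), as $|\xi_{t+1}|\le1$. Since $\Gamma_t\le2m_t$, we have
$$|V_{t+1}-\chi w_t|\le|\psi_t|+2\Gamma_t\le6m_t,$$
so the second gives (11).

The last estimate and (10), both at index $t-1$, give $|V_t|\le C(|w_t|+m_{t-1})$. For $t=0$ this holds because $V_0=w_0$. In the first round of block $t$ we have $\hat y_{0,k+1}=q_t$. In its other rounds, $\hat y_{0,k+1}=q_t+v_{0,k}-V_t$, with $|v_{0,k}|\le|p_t|+2\Gamma_t\le|w_t|+6m_t$. This proves (12). ∎

Next we introduce a quantity that both the rotation and the FW steps increase:
$$\Psi_t=\operatorname{Re}(\zeta\bar r_tw_t)-4m_t|r_t|.$$
Note that $\Psi_t\le|r_t||w_t|$ and $\Psi_0\ge G$.

**Proposition 2.** *There is an absolute constant $A\ge4$ such that, if $G\ge A$, then for all $t\ge0$,*
$$\Psi_t\ge Am_{t-1}^2,\qquad\Psi_{t+1}\ge\rho^2\Psi_t+\frac\alpha{32}\max\{|w_t|^2,(m_t\Psi_t)^{2/3}\}.\tag{13}$$

**Proof.** We omit the index $t$ on $r,w,m,s,\kappa$. The error term in (10) is compensated by the decrease of $m_t$ in the definition of $\Psi$, so
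$$\Psi_{t+1}\ge\operatorname{Re}\big(\zeta\bar r_{t+1}(\lambda w+\kappa s)\big)-4m|r_{t+1}|.$$
The inequality $|a||\operatorname{sgn}a-\operatorname{sgn}a'|\le2|a-a'|$ and (12) give $\bar rs=-|r|+O(|w|+m_{t-1})$. By (11), $|r_{t+1}|\le|r|+C\alpha(|w|+m)$. Expanding the product with (11), we find
$$\Psi_{t+1}\ge\rho^2\Psi_t+\operatorname{Re}(\zeta\bar H\lambda)|w|^2+\big(\operatorname{Re}(-\zeta\bar\lambda\kappa)-4\mu m\big)|r|-C\alpha m(|w|+m_{t-1}).$$

The number $\zeta\bar H\lambda$ has modulus at least $\alpha/4$ and argument $\pi/4+O(\theta)$. Its real part is therefore at least $\alpha/8$. When $\kappa\neq0$, the argument of $-\zeta\bar\lambda\kappa$ lies in $[-\pi/4-\theta,\pi/4+\theta]$. Its real part is therefore at least $\alpha m/2$. Finally, $4\mu\le\alpha/4$.

Applying Young's inequality to $m|w|$ and using $m\le m_{t-1}$, we get an absolute constant $C_1\ge1$ with
$$\Psi_{t+1}\ge\rho^2\Psi_t+\frac\alpha{16}(|w|^2+m|r|)-C_1\alpha mm_{t-1}.\tag{14}$$

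Set $A=(32C_1)^{3/2}$. The first inequality of (13) holds at $t=0$. If it holds at $t$, then
$$|w|^2+m|r|\ge(m|r||w|)^{2/3}\ge(m\Psi_t)^{2/3}\ge32C_1mm_{t-1}.$$
So the last term of (14) is at most half of the preceding one, and the second inequality of (13) follows. It implies
$$\Psi_{t+1}\ge m^2\big((1-\alpha^2)A+\alpha A^{2/3}/32\big)\ge Am^2,$$
provided $\alpha\le A^{-1/3}/32$. This holds for $N\ge N_0$ and completes the induction. ∎

**Proposition 3.** *There are absolute constants $G$ and $c_0\in(0,1]$ such that, for every nonincreasing $\gamma$, the reference trajectory satisfies*
$$|\hat y_{j,k+1}|\ge c_0\min\{1,\Lambda\gamma_k\}\qquad\text{for all active }j\text{ and all }k\ge0.$$

**Proof.** Let $G\ge A$. No constant below depends on $G$.

*Step 1: growth over a window.* Let $T$ be an integer with $1\le T\le\min\{t,1/\mu\}$. Put $Z_l=\rho^{2(t-l)}\Psi_l>0$ for $t-T\le l\le t$. Since $\rho^{2T}\ge1/4$, Proposition 2 gives, for $t-T\le l<t$,
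$$Z_l\ge m_t^2,\qquad Z_{l+1}\ge Z_l+\frac\alpha{128}\max\{|w_l|^2,(m_tZ_l)^{2/3}\}.$$
As $(1+x)^{1/3}\ge1+x/4$ on $[0,1]$, it follows that $Z_{l+1}^{1/3}\ge Z_l^{1/3}+\alpha m_t^{2/3}/512$. Summing over the window,
$$\Psi_t\ge\tfrac14\Psi_{t-T},\qquad\Psi_t\ge c(\alpha T)^3m_t^2,\qquad\Psi_t\ge c\,\alpha T\min_{t-T\le l<t}|w_l|^2.\tag{15}$$

*Step 2: $r_t$ dominates $w_t$.* From now on, let $T=\lfloor\min\{t/2,1/\mu\}\rfloor$. Suppose that $\alpha T\ge1$. The first bound of (15) at time $t$ and the second at time $t-T$ give
$$\Psi_t\ge c(\alpha T)^3m_{t-T}^2.\tag{16}$$
By (10), $|w_t|\le|w_l|+6\alpha Tm_{t-T}$ for every $l\in[t-T,t)$. With the third bound of (15), and with (16), this yields
$$|w_t|+m_{t-1}\le C\sqrt{\Psi_t/(\alpha T)}.$$
Since $\Psi_t\le|r_t||w_t|$, we conclude that $|r_t|\ge c\sqrt{\alpha T\Psi_t}$. By (12), there is an absolute constant $L\ge1$ such that, for $k$ in block $t$,
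$$|\hat y_{0,k+1}|\ge c\sqrt{\alpha T\Psi_t}\qquad\text{whenever }\alpha T\ge L.\tag{17}$$

*Step 3: three ranges of time.* By (6), we may take $N_0$ so large that $\alpha\lfloor1/\mu\rfloor\ge L$. Let $k$ be in block $t$.

If $\alpha T<L$, then $t<2/\mu$ and $\alpha t\le2L+1$. By (10), $|w_l|\le9+2\alpha t\le CL$ for all $l\le t$. Since $\rho^t\ge1/4$, (11) and (12) give $|\hat y_{0,k+1}|\ge G/4-CL^2$.

If $\alpha T\ge L$ and $t<2/\mu$, then $\Psi_t\ge\rho^{2t}G\ge G/16$. Hence (17) gives $|\hat y_{0,k+1}|\ge c\sqrt G$.

We now fix $G\ge A$ so that these two lower bounds are at least 1.

If $t\ge2/\mu$, then $T=\lfloor1/\mu\rfloor$, and (16) and (17) give
$$|\hat y_{0,k+1}|\ge c(\alpha/\mu)^2m_{t-1}.$$
We have $m_{t-1}\ge\frac12\min\{1,\Gamma_{t-1}/\alpha\}$. By monotonicity, $\Gamma_{t-1}\ge1-(1-\gamma_k)^b\ge\frac12\min\{1,b\gamma_k\}$. Since $\alpha\ge\mu$, it follows that
$$|\hat y_{0,k+1}|\ge c\min\{1,b\gamma_k\alpha/\mu^2\}.$$
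Finally, (6) gives $b\alpha/\mu^2\ge b/(4\eta^2\theta^3)\ge c\Lambda$, because $b\ge B/3$ and $n\ge N/2$. ∎

**Proof of Theorem 1(a).** Use Network I, or Network II for the statement on pairwise averaging. Set
$$\varepsilon=\frac{c_0}4\min\{1,\Lambda/K\}.$$
Let $k_*$ be the first index $k<K$ with $\gamma_k<1/(2K)$, and let $k_*=K$ if there is none.

For $k<k_*$, Proposition 3 gives $|\hat y_{j,k+1}|>\varepsilon$ on the reference trajectory. By induction and the uniqueness of the minimizer (8), Algorithm 1 follows this trajectory up to time $k_*$. Every active agent therefore still has $\sigma=1$ at time $k_*$.

The remaining step sizes before time $K$ sum to at most $1/2$, and $\sigma\ge0$ on $X_j$. Hence every active agent has $\sigma\ge1/2$ at time $K$. By (7), $h_K\ge\varepsilon/4$. Shrinking by the absolute constant $R$ completes the proof. ∎

### 4.3 The lower bound for arbitrary step sizes

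We first recall the simplex example of [5]. Take $\phi_i=0$ and $g_i=\|x_i\|^2/2$ on the unit simplex. Start at a vertex, and choose a new vertex as the minimizer in each round. Shrinking by 2 and letting the dimension grow gives
$$E_K(\gamma)\ge c\sum_{k<K}\gamma_k^2\prod_{k<l<K}(1-\gamma_l)^2.\tag{18}$$
This handles schedules that rely on a few large steps. The remaining schedules are defeated by the lag of the trackers.

**Proof of Theorem 2(a).** Let $J=\lceil K/\tau\rceil$. It suffices to show that $E_K(\gamma)\ge c/J$. Let $k_0\ge0$ be the smallest index with $S:=\sum_{k_0\le k<K}\gamma_k\le1/4$. For $k\ge k_0-1$, we have $\prod_{k<l<K}(1-\gamma_l)\ge3/4$.

If $k_0=0$, minimizing $\sum_ix_i$ over $[0,1]^N$ from $\mathbf 1$ leaves an error of at least $3/4$. If $k_0\ge1$ and $S<1/8$, then $\gamma_{k_0-1}>1/8$, and (18) applies. We may thus assume that $S\ge1/8$.

Split $[k_0,K)$ into at most $J$ intervals of length at most $\lceil\tau\rceil$. Call a round *late* if the earlier step sizes in its interval sum to at least $1/(32J)$. In each interval, mark the last round that is not late.

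If the marked step sizes sum to at least $1/32$, then (18) and the Cauchy-Schwarz inequality give $E_K(\gamma)\ge c/J$. The rounds that are neither late nor marked have total step size at most $1/32$. So we may assume that the late step sizes sum to at least $1/16$.

Use Network I, but transpose $W_{tb}$ for odd $t$. Round $k$ then multiplies the vector $(\omega^j)_j$ by some $\lambda_k\in\{1,\lambda,\bar\lambda\}$, and the factors $\lambda$ and $\bar\lambda$ alternate. Every product of consecutive $\lambda_k$ has argument in $[-\theta,\theta]$, so its real part is at least half its modulus. By (6), a product of at most $\lceil\tau\rceil$ consecutive factors has modulus at least an absolute constant $c_1>0$.

Let $x_j=(\xi,\sigma)\in[0,1]^2$ start from $(0,0)$, and write $u=(\xi+\sigma)/2$. For $z=(z',z'')\in\mathbb R\times\mathbb C$, put
$$\phi_j(x_j)=(u,\omega^ju),\qquad g_j(x_j,z)=\varepsilon\sigma-z'\operatorname{Re}(\omega^{-j}z''),\qquad\varepsilon=\frac{c_1}{512J}.$$
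Then $f=\varepsilon\sum_j\sigma_j$, and Assumptions 1 and 2 hold after shrinking by 2. If all agents choose the same minimizers, induction gives
$$v_{j,k}=(u_k,\omega^ja_k),\qquad y_{j,k}=-(\operatorname{Re}a_k,\omega^ja_k),\qquad d_{j,k}=(-e_k,\varepsilon-e_k),$$
where $a_0=0$, $a_{k+1}=\lambda_ka_k+u_{k+1}-u_k$ and $e_k=\frac12\operatorname{Re}((1+\lambda_k)a_k)$.

Before round $k_0$, choose the minimizer $(0,0)$, so that $e_k$ stays zero. From round $k_0$ on, choose a minimizer with first coordinate 1. This is allowed as long as $e_k\ge0$. Since $u_k\le S\le1/4$, such a choice gives $u_{k+1}-u_k\ge\gamma_k/4$.

Unrolling the recursion for $a_k$ now shows, by induction, that $e_k\ge0$ for all $k<K$. In every late round it also shows that
$$e_k\ge\frac{c_1}2\cdot\frac14\cdot\frac1{32J}>\varepsilon.$$
In those rounds the second coordinate of the minimizer is 1. Hence $\sigma\ge\frac34\cdot\frac1{16}$ at time $K$, and $h_K\ge c/J$. ∎

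## 5. Conclusions

For normalized smooth convex problems on sufficiently large networks, the best worst-case error of D-FWAGT with nonincreasing step sizes has order $\min\{1,BN^3/(\eta^2K)\}$. The coefficient exceeds the averaging time by $N/\eta$, because the gradient tracker accumulates the movement of the aggregate tracker. Allowing zero steps between updates reduces this factor to at most $O(\log(N/\eta))$. We have not determined whether this logarithm is necessary.

## References

[1] T. Wang, P. Yi, Distributed projection-free algorithm for constrained aggregative optimization, arXiv:2207.11885.

[2] X. Li, L. Xie, Y. Hong, Distributed aggregative optimization over multi-agent networks, arXiv:2005.13436.

[3] G. Carnevale, A. Camisa, G. Notarstefano, Distributed online aggregative optimization for dynamic multi-robot coordination, arXiv:2104.09847.

[4] A. Testa, G. Carnevale, G. Notarstefano, A tutorial on distributed optimization for cooperative robotics: from setups and algorithms to toolboxes and research directions, arXiv:2309.04257.

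[5] M. Jaggi, Revisiting Frank-Wolfe: projection-free sparse convex optimization, Proc. ICML, 2013.

[6] H.-T. Wai, J. Lafond, A. Scaglione, E. Moulines, Decentralized Frank-Wolfe algorithm for convex and non-convex problems, arXiv:1612.01216.

[7] A. Nedić, A. Olshevsky, A. Ozdaglar, J. Tsitsiklis, On distributed averaging algorithms and quantization effects, arXiv:0711.4179.

[8] A. Koloskova, T. Lin, S. U. Stich, An improved analysis of gradient tracking for decentralized machine learning, arXiv:2202.03836.

[9] Q. Tian, L. Chai, J. Xu, Exact worst-case convergence rates of distributed gradient tracking methods, arXiv:2607.23601.

[10] S. A. Alghunaim, H. Cai, A. H. Sayed, On the spectral dependence of decentralized stochastic gradient tracking, arXiv:2611.07958.

[11] J. M. Hendrickx, J. N. Tsitsiklis, Convergence of type-symmetric and cut-balanced consensus seeking systems, arXiv:1102.2361.

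[12] B. Chazelle, K. Karntikoon, The $s$-energy and its applications, arXiv:2410.22341.

[13] D. Jakovetić, J. Xavier, J. M. F. Moura, Fast distributed gradient methods, IEEE Transactions on Automatic Control 59 (2014).
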